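# On Checkpoint Complexity of Learning from Partial Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert runs a $T$-step computation, choosing its steps with a policy from a known class, and a learner must predict the outcome on new inputs. We ask how many steps of the expert's traces the learner has to see. Full traces, outcomes alone and behavioral cloning each give a cost essentially linear in $T$. Starting from discrepancy propagation analysis, we classify all binary policy classes. In the worst case over known deterministic dynamics, the cost is $O(1)$, $\Theta(\log T)$, $2^{\Theta(\sqrt{\log T})}$ or infinite. The third case occurs exactly when the VC dimension is finite and the Littlestone dimension is infinite. Our main result is the lower bound $2^{(1-o(1))\sqrt{\log_2T}}$ for that case, which rules out polylogarithmic supervision even for thresholds. For the same classes, $\tilde\Theta(\sqrt T)$ steps are necessary and sufficient without interaction, and $r$ rounds of interaction lower the exponent only to $\Theta(1/\log(r+1))$.

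## 1 Introduction

Long computations are expensive to annotate. Learning theory has mostly treated two extremes: the learner sees either the whole trace or only its outcome (Joshi et al., 2025; Hanneke et al., 2026). Few whole traces are needed, but each contains $T$ steps. Outcomes are short, but order $T$ of them can be necessary. Li (2026) determines the optimal sample complexity for whole traces and lists partial-trace feedback among the problems left open. With interactive access to intermediate states, $2^{O(\sqrt{\log T})}$ queries suffice (Rajaraman et al., 2026). Since binary search locates a wrong step with $O(\log T)$ queries, one might expect the true cost to be polylogarithmic.

We approach this problem through the discrepancy propagation analysis of Xu, Li and Yu (2019). Their unit of supervision is a single state-action pair from the expert's occupancy measure. They show that a one-step discrepancy under this measure costs an extra horizon factor. Matching a global statistic avoids that factor, but incurs the complexity of the class being matched. We use both facts to decide which steps of a trace to reveal. For the lower bound, we construct an expert whose decisive steps have small occupancy even after conditioning on everything the learner has seen.

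We call a revealed state-action pair a *checkpoint*, and obtain three results.

1. Without interaction, $\tilde\Theta(d\sqrt T/\epsilon)$ checkpoints are necessary and sufficient for error $\epsilon$, in the worst case over classes of VC dimension $d$.
2. Every class of infinite Littlestone dimension requires $2^{(1-o(1))\sqrt{\log_2T}}$ checkpoints, however adaptively they are chosen. In $r$ rounds it requires $T^{\Omega(1/\log(r+1))}$.
3. For VC classes both bounds are tight up to the constant in the exponent. This leads to a classification of all policy classes.

**Table 1.** Revealed steps for constant error. The class is fixed, with finite VC dimension and infinite Littlestone dimension, and $r$ is fixed. Tildes hide logarithmic factors.

| Supervision | Rounds | Upper bound | Lower bound |
|---|---|---|---|
| Whole traces | 1 | $\tilde O(T)$ (known) | $T$ |
| Outcomes only | any | $\tilde O(T)$ (known) | $\Omega(T)$ (Section 2.2) |
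| Checkpoints | 1 | $O(\sqrt{T\log T})$ (Thm. 5.1) | $\Omega(\sqrt{T/\log T})$ (Thm. 6.1) |
| Checkpoints | $r\ge3$ | $\tilde O(T^{\min\{1/2,\,2/\lfloor\log_3r\rfloor\}})$ (Thms. 5.1, 6.2) | $\tilde\Omega(T^{1/(\lceil\log_2(r+1)\rceil+1)})$ (Thm. 6.1) |
| Checkpoints | any | $2^{O(\sqrt{\log T})}$ (known) | $2^{(1-o(1))\sqrt{\log_2T}}$ (Thm. 6.1) |

Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 develops the discrepancy analysis. Sections 5 and 6 treat one-round and interactive learning, and Section 7 gives the classification. Longer proofs are in the appendices.

## 2 Background

### 2.1 Preliminaries

**Policy classes.** A policy maps a set $\mathcal Z$ of observations to $\{0,1\}$. We write $\Pi$ for a class of policies and $d$ for its VC dimension. Its Littlestone dimension is at least $D$ if there are observations $z_v$, for binary strings $v$ of length less than $D$, and policies $\pi_u\in\Pi$, for $u\in\{0,1\}^D$, such that
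$$\pi_u(z_v)=u_{|v|+1}\quad\text{whenever $v$ is a proper prefix of $u$.}\tag{1}$$
Thresholds on the line have VC dimension one and infinite Littlestone dimension.

**Systems.** A system consists of a countable state set $\mathcal S$, an observation map $o:\mathcal S\to\mathcal Z$, a transition map $\Phi:\mathcal S\times\{0,1\}\to\mathcal S$ and a horizon $T$. We abbreviate $\pi(o(s))$ to $\pi(s)$. From a *prompt* $s_0\sim\mu$, the expert $\pi_E\in\Pi$ generates the trace
$$a_t=\pi_E(s_t),\qquad s_{t+1}=\Phi(s_t,a_t),\qquad 0\le t<T.$$
Its *outcome* is $s_T$.

**Discrepancies.** The expert's occupancy measure $\rho_E$ is the law of $(s_t,a_t)$ at a uniform time $t<T$. For a policy $\pi$ and a predictor $F:\mathcal S\to\mathcal S$, define
$$\eta(\pi)=\Pr_{(s,a)\sim\rho_E}[\pi(s)\ne a],\qquad \mathrm{err}(F)=\Pr[F(s_0)\ne s_T].$$
The second quantity is the largest value discrepancy over all rewards in $[0,1]$ that depend on the prompt and the outcome.

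### 2.2 Learning from Checkpoints

The learner knows $\Pi$ and the system, and may draw unlabelled prompts freely. A *query* names a drawn prompt and a time $t<T$, and returns $(s_t,a_t)$ from the expert's trace on that prompt. A query at time $T-1$ therefore reveals the outcome. Queries are submitted in *rounds* and may depend only on answers from earlier rounds. The learner outputs an arbitrary predictor, and computation is unrestricted.

**Definition 2.1.** The checkpoint complexity $q_\Pi(T,r)$ is the least $q$ with the following property. For every system of horizon $T$, some learner makes at most $q$ queries in at most $r$ rounds and has expected error at most $1/10$ for all $\mu$ and $\pi_E\in\Pi$. We put $q_\Pi(T)=q_\Pi(T,\infty)$.

The problem concerns systems that overwrite their state, such as controllers and reasoners with a reusable scratchpad. If the state retains the whole history, one checkpoint reveals a whole trace.

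It also matters that the state is revealed. Take $D=T$ in (1). Let the system read $u$ bit by bit and finally retain only $(x,u_x)$, where the prompt $x$ is uniform in $\{1,\dots,T\}$. An action or an outcome reveals one coordinate of $u$. For uniform $u$, the expected error after $q$ such answers is at least $(1-q/T)/2$.

### 2.3 Standard Facts

We use the following results. In (F1), (F2) and (F4), $1\le d<\infty$.

- **(F1)** (Sauer, 1972.) The class $\Pi$ has at most $(m+1)^d$ restrictions to any $m$ observations.
- **(F2)** (Haussler, Littlestone and Warmuth, 1994.) From $n$ i.i.d. observations labelled by a member of $\Pi$, one can produce a policy with expected classification error at most $d/(n+1)$.
- **(F3)** (Anthony and Shawe-Taylor, 1993.) Suppose a class of $\{0,1\}$-valued functions has at most $\Gamma$ restrictions to any $2n$ points. Let $\hat{\mathbb E}$ be the average over $n$ i.i.d. points. Then for $\alpha>0$,
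$$\Pr\big[\exists f:\ \mathbb Ef-\hat{\mathbb E}f>\alpha\sqrt{\mathbb Ef}\,\big]\le4\Gamma e^{-n\alpha^2/4}.$$
- **(F4)** (Freund, 1995; see Moran and Yehudayoff, 2016.) For $n\ge2$ there are $c=O(d\log n)$ and a map $\psi$ from sequences of $c$ labelled observations to policies, with the following property. Every nonempty set of at most $n$ observations labelled by a member of $\Pi$ contains a sequence, with repetitions allowed, whose image labels the whole set correctly.
- **(F5)** (Littlestone, 1988.) If $\Pi$ has Littlestone dimension $D$, some deterministic online predictor makes at most $D$ mistakes on every sequence labelled by a member of $\Pi$.

## 3 Related Work

Ross and Bagnell (2010) established the compounding error of behavioral cloning. Xu, Li and Yu (2019) trace it through occupancy measures and contrast it with distribution matching. Foster, Block and Misra (2024) show that the extra horizon factor disappears when a sample is a whole trajectory. Here we count the revealed steps.

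For autoregressive generators, Joshi et al. (2025) show that outcome supervision can need a number of examples linear in $T$, and that $O(\log T)$ suffice under finite Littlestone dimension. Hanneke, Mehalel and Moran (2026) show that essentially every intermediate rate occurs, and that no dimension characterizes the sublinear ones. Their dynamics are fixed to appending a token, whereas our classification takes the worst case over dynamics. Optimal bounds for whole traces are given by Li (2026) and by Altabaa, Lafferty and Montasser (2026).

The closest work is Rajaraman et al. (2026), who recursively boost and compose predictors to learn semiautomata from $2^{O(\sqrt{\log T})}$ intermediate states. We quote their result from memory, and none of our proofs relies on it. That upper bound and its strategy are theirs. Theorem 6.2 is a self-contained version that also counts rounds. We know of no earlier superpolylogarithmic lower bound for adaptive checkpoints, or sublinear bound for general VC classes without interaction.

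Several of our tools have classical sources. Describing a run by its mistakes follows Ben-David, Pál and Shalev-Shwartz (2009). Theorem 6.2 uses the three-way majority of Schapire (1990) and the sampling method of Clarkson (1995). The erasure schedule in our lower bound resembles the pebbling strategy of Bennett (1989). Limiting a learner to one step of progress per round is familiar from parallel optimization (Nemirovski, 1994).

## 4 Discrepancy Analysis with Corrections

Fix any reference policy $\pi_0$. For $\pi\in\Pi$ and $K\ge0$, the *$K$-corrected run* follows $\pi$ until $\pi$ has overridden $\pi_0$ on $K$ steps, and follows $\pi_0$ afterwards. Let $F_{\pi,K}$ map a prompt to the outcome of this run.

**Lemma 4.1.** *The corrected run of the expert satisfies*
$$\mathrm{err}(F_{\pi_E,K})\le\frac{T\,\eta(\pi_0)}{K+1}.$$

*Proof.* The number of steps of the expert's trace on which $\pi_0$ errs has mean $T\eta(\pi_0)$. If this number is at most $K$, the corrected run equals the expert's trace. Apply Markov's inequality. ∎

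For $K=0$ this is the usual propagation bound. Corrections divide the horizon factor by $K+1$. The next lemma bounds the complexity they add.

**Lemma 4.2.** *On any $m$ prompts, the class $\{F_{\pi,K}:\pi\in\Pi\}$ has at most $(mT+1)^{dK}$ restrictions.*

*Proof.* We bound the number of $m$-tuples of $K$-corrected runs, which is one for $K=0$. To obtain the $(K+1)$-corrected run, find the $(K+1)$-st step of the $K$-corrected run at which $\pi$ and $\pi_0$ differ. If there is one, flip that action and follow $\pi_0$ afterwards. The new tuple is thus determined by the old tuple and the values of $\pi$ on its at most $mT$ observations. By (F1), each increment of $K$ multiplies the count by at most $(mT+1)^d$. ∎

**Lemma 4.3.** *Suppose a class $\mathcal F$ of predictors has at most $\Gamma$ restrictions to any $2n$ prompts. Let $\hat F\in\mathcal F$ minimize the empirical error on the outcomes of $n$ i.i.d. prompts. Then*
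$$\mathbb E\,\mathrm{err}(\hat F)\le2\inf_{F\in\mathcal F}\mathrm{err}(F)+\frac{4\ln\Gamma+10}{n}.$$

*Proof.* Let $Z=\sup_F\big(\mathrm{err}(F)-2\widehat{\mathrm{err}}(F)\big)$. Since $\alpha\sqrt y\le y/2+\alpha^2/2$, (F3) gives $\Pr[Z>z]\le4\Gamma e^{-nz/4}$ for $z>0$. Integrating, $\mathbb EZ\le4(\ln(4\Gamma)+1)/n$. For each fixed $F$ we have $\mathrm{err}(\hat F)\le2\widehat{\mathrm{err}}(F)+Z$. Take expectations. ∎

A policy whose rollouts almost always fail can therefore still be useful. If its one-step discrepancy is small, it makes outcome matching a problem of low complexity.

## 5 One-Round Learning

### 5.1 Horizon Dependency

**Theorem 5.1.** *Let $1\le d<\infty$ and $n\ge1$. There is a one-round learner with $2n$ queries and*
$$\mathbb E\,\mathrm{err}(\hat F)\le\frac{16\,d\sqrt{T\ln(2nT+1)}}{n}.$$

*Proof.* Query a uniform time on each of $n$ prompts, and the outcome on $n$ further prompts. The first group is an i.i.d. sample from $\rho_E$, so (F2) yields $\pi_0$ with $\mathbb E\eta(\pi_0)\le d/n$. On the second group, minimize the empirical error over $\{F_{\pi,K}:\pi\in\Pi\}$. With $\lambda=\ln(2nT+1)$, Lemmas 4.1–4.3 give
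$$\mathbb E\,\mathrm{err}(\hat F)\le\frac{2dT}{(K+1)n}+\frac{4dK\lambda+10}{n}.$$
Choose $K=\lfloor\sqrt{T/\lambda}\rfloor$. ∎

The choice $K=0$ is behavioral cloning, and $K=T$ is learning from outcomes. Both give bounds essentially linear in $T$, while their combination gives the square root.

### 5.2 Query Complexity

**Theorem 5.2.** *For all $d,T,q\ge1$, there are a class of VC dimension at most $d$, a system and a prompt distribution with the following property. Every one-round learner with $q$ queries has, for some expert,*
$$\mathbb E\,\mathrm{err}(\hat F)\ge\min\Big\{\frac14,\ \frac{d\sqrt T}{64q}\Big\}.$$

Appendix A contains the proof. No nonadaptive placement of checkpoints can therefore improve Theorem 5.1 by more than the square root of a logarithm.

## 6 Interactive Learning

### 6.1 Horizon Dependency

**Theorem 6.1.** *There is an absolute constant $C$ for which the following holds. Let $\Pi$ have infinite Littlestone dimension, let $1\le r\le q$, and put $L=\lceil\log_2(r+1)\rceil$. Suppose*
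$$T\ge C\,(80Lq)^{L+1}\log(80Lq).\tag{2}$$
*Then there are a system and a prompt distribution on which every learner with $q$ queries in $r$ rounds has expected error at least $0.45$ for some expert in $\Pi$.*

The system repeatedly reads and erases prefixes of a secret held by the expert. Longer prefixes are in memory only at times the learner cannot yet predict. Set $J=2^L-1$, so that $r\le J\le2q$. Choose a power of two $k\in[20Lq,40Lq]$. The integer $B$ and the public vectors $w_{x,\tau}\in\mathbb F_2^B$ will be fixed in Lemma 6.3.

**The secret.** Let $u=(h_1,\kappa_1,\dots,h_J,\kappa_J)$ be a uniformly random binary string. Block $j$ consists of a *gate* $h_j\in\{0,\dots,k-1\}$, written in $\log_2k$ bits, and a *key* $\kappa_j\in\mathbb F_2^B$. The expert is $\pi_u$ from (1). A system holding a prefix $v$ of $u$ *reads* the next bit by showing $z_v$ and appending the action to $v$. It *idles* by showing $z_\varnothing$ and ignoring the action.

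**The clock.** Time is divided into $W=(2k)^L$ *slots*, numbered $0,\dots,W-1$, of $\log_2k+B$ steps each. The remaining steps form an idle slot numbered $W$.

An *$\ell$-window* is an aligned run of $(2k)^\ell$ slots. For $\ell<L$, an *$\ell$-epoch* is an aligned run of two $\ell$-windows. It carries the *guess*
$$c_\ell(\tau)=\Big\lfloor\frac{\tau}{2(2k)^\ell}\Big\rfloor\bmod k,$$
where $\tau$ is any of its slots. An $(\ell+1)$-window consists of $k$ such epochs, one with each guess.

**The system.** The state holds the prompt index $x$, the time, an idle flag, a memory string and a register $y\in\mathbb F_2$. Initially $x$ is uniform in $\{1,\dots,20q\}$, the memory is empty and $y=0$. At the start of a slot the memory holds some number $p$ of complete blocks. Let $\nu(j)$ be the exponent of the largest power of two dividing $j$. Slot $\tau<W$ proceeds as follows.

1. If $p=J$, idle and go to step 3. Otherwise read $h_{p+1}$.
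2. If $h_{p+1}\ne c_{\nu(p+1)}(\tau)$, erase this gate and idle. Otherwise read $\kappa_{p+1}$, add $\langle\kappa_{p+1},w_{x,\tau}\rangle$ to $y$, and increment $p$. In the latter case the slot *acquires* that block.
3. For each $\ell$-epoch that ends with this slot, round $p$ down to a multiple of $2^{\ell+1}$. Erase the later blocks.

Let $p(\tau)$ be the counter at the start of slot $\tau$. The *height* of the slot is the counter just before step 3. Slot $W$ has counter and height zero. Counters, heights and acquisitions depend on the gates, but not on the keys or the prompt.

We need three lemmas, proved in Appendix B.

**Lemma 6.1.** *For every choice of gates, every block is acquired in some slot.*

Thus every key affects the register. The next lemma shows that slots of large height are nevertheless hard to locate.

**Lemma 6.2.** *Let $0\le j<J$, and let $j^{(\ell)}$ be the smallest multiple of $2^\ell$ exceeding $j$.*

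*(a) If slot $\tau$ has height greater than $j$, then $h_{j^{(\ell)}}=c_\ell(\tau)$ for some $\ell<L$ with $j^{(\ell)}\le J$.*

*(b) There is a function $p^j(\tau)$, depending on the gates only through $h_1,\dots,h_j$, such that $p(\tau)=p^j(\tau)$ whenever $p(\tau)\le j$.*

Given the first $j$ gates, part (a) says that any fixed slot has height above $j$ with probability at most $L/k$. We must also prevent the learner from locating such slots by binary search on the register.

**Lemma 6.3.** *One can choose $B=O(qL\log k)$ and the vectors $w_{x,\tau}$ so that the following holds. Fix $1\le i\le J$ and at most $q+1$ queries. Consider gates for which every queried slot has height less than $i$, and draw the keys uniformly.*

*(a) The joint law of the answers depends on these gates only through $h_1,\dots,h_i$.*

*(b) If a query lies in slot $W$ and no other query has its prompt index, then its register is uniform and independent of the other answers.*

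*Proof of Theorem 6.1.* By the bound on $B$, condition (2) ensures $T>W(\log_2k+B)$. Fix the learner's randomness and its unlabelled prompts, which are independent of $u$.

Call a query in round $i$ to a slot $\tau<W$ *lucky* if
$$h_{(i-1)^{(\ell)}}=c_\ell(\tau)\quad\text{for some $\ell<L$ with $(i-1)^{(\ell)}\le J$.}$$
By Lemma 6.2(a), a query in round $i$ that is not lucky has height less than $i$.

Condition on the transcript of the first $i-1$ rounds, on $h_1,\dots,h_{i-1}$, and on no query having been lucky so far. For a fixed transcript, the last condition consists of at most $Lq$ constraints of the form $h_j\ne c$. By Lemma 6.3(a) with index $i-1$, the transcript has the same likelihood under all remaining choices of gates. For $i=1$ this statement is vacuous.

Hence $h_i,\dots,h_J$ are conditionally independent, and each is uniform on at least $k-Lq$ values. The queries of round $i$ are determined by the transcript, so each is lucky with probability at most $L/(k-Lq)$. Summing over rounds,
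$$\Pr[\text{some query is lucky}]\le\frac{Lq}{k-Lq}\le\frac1{19}.$$

If no query is lucky, all queries have height less than $r\le J$. A fresh prompt has an unqueried index with probability at least $19/20$. For such a prompt, Lemma 6.3(b) with $i=r$ shows that the final register is uniform given the gates and the transcript. The expected error is therefore at least
$$\frac{18}{19}\cdot\frac{19}{20}\cdot\frac12=0.45.$$
Averaging over the randomness fixed at the start, some $u$ attains this bound. ∎

Each additional level of the clock multiplies the horizon by about $q$ and doubles the number of rounds required. A learner with $q$ queries has at most $q$ rounds, so about $\log_2q$ levels defeat it. This gives $\log_2T\approx(\log_2q)^2$.

### 6.2 Query Complexity

**Theorem 6.2.** *Let $1\le d<\infty$, $L\ge1$ and $0<\epsilon\le1/2$. There is a learner with expected error at most $\epsilon$ that uses at most $3^L$ rounds and*
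$$O\Big(9^L\,d\,\big(T^{2/L}+1/\epsilon\big)\log^2(3^LdT/\epsilon)\Big)$$
*queries.*

The proof is in Appendix B. The learner lets discrepancies propagate through only about $T^{1/L}$ compositions before repairing them with a majority vote.

## 7 Classification of Policy Classes

**Theorem 7.1.** *Fix $\Pi$ and let $T\to\infty$. Exactly one of the following holds.*

1. *$\Pi$ is finite, and $q_\Pi(T,1)=O(1)$.*
2. *$\Pi$ is infinite with finite Littlestone dimension, and both $q_\Pi(T,1)$ and $q_\Pi(T)$ are $\Theta(\log T)$.*
3. *$\Pi$ has finite VC dimension and infinite Littlestone dimension. Then $q_\Pi(T,1)=\tilde\Theta(\sqrt T)$. For each fixed $r$, $q_\Pi(T,r)=T^{\Theta(1/\log(r+1))}$, with absolute constants in the exponent. For large $T$,*
$$2^{(1-o(1))\sqrt{\log_2T}}\le q_\Pi(T)\le2^{6\sqrt{\log_2T}}.$$
4. *$\Pi$ has infinite VC dimension, and $q_\Pi(T)=\infty$.*

Appendix C gives the proof. In particular, polylogarithmic supervision is possible exactly when the Littlestone dimension is finite, and then outcomes alone achieve it. Interaction changes the growth rate only in the third case, which includes thresholds and halfspaces.

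## 8 Conclusion

We have classified the horizon dependency of learning from checkpoints. One-step fitting and outcome matching combine to give the optimal one-round exponent $1/2$. Further rounds reduce the exponent slowly, and even unlimited interaction leaves a cost of $2^{\Theta(\sqrt{\log T})}$.

We have not determined the constant in that exponent, or the exact exponent for each $r\ge2$. The results concern deterministic, realizable experts and do not address running time. They also count checkpoints rather than bits. Large states are necessary for the lower bounds: with $m$-bit states, (F1) and Lemma 4.3 show that $O(dm)$ outcomes suffice. The states in our fully adaptive lower bound have $T^{o(1)}$ bits.

## Appendices

### A Proof of Results in Section 5

**Proof of Theorem 5.2.** Put $B=\lfloor\sqrt T\rfloor$ and $g=\lceil4q/(dB)\rceil$, and write $[m]=\{1,\dots,m\}$.

*The class.* A policy is specified by a triple $(c_i,h_i,\kappa_i)\in[g]\times[B]\times\{0,1\}^B$ for each $i\in[d]$. It labels the observation $(i,c,h,v)$ with $1$ exactly when $(c,h)=(c_i,h_i)$ and $v1$ is a prefix of $\kappa_i$. All policies label one additional idle observation with $0$.

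Suppose some policy labels two observations with the same $i$ by $1$. They then share $(c,h)$, and one of the strings $v1,v'1$ is a prefix of the other. Every policy that labels the longer one by $1$ also labels the shorter one by $1$. No such pair is shattered, so the VC dimension is at most $d$.

*The system.* The prompt $(i,c,x)$ is uniform in $[d]\times[g]\times[B]$. There are $B$ slots of $B$ steps, followed by idle steps. In slot $h$, the system starts with an empty string $v$, and repeatedly shows $(i,c,h,v)$ and appends the action. It then adds $v_x$ modulo two to a register, initially zero, and erases $v$. The final register is $\kappa_i(x)$ if $c=c_i$, and zero otherwise.

*The error.* Draw the expert uniformly. The queries of a one-round learner are independent of the expert, so we may fix them. A fresh prompt has $c=c_i$ with probability $1/g$. Conditional on this event, $(i,c,x,h_i)$ is uniform. Each of the following then has probability at most $q/(dgB)\le1/4$:

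- some query uses the prompt $(i,c,x)$;
- some query lies in slot $h_i$ of a prompt $(i,c,x')$.

If neither occurs, the answers do not depend on the uniform bit $\kappa_i(x)$. The expected error is thus at least $\frac1g\cdot\frac12\cdot\frac12$. If $g>1$, then $g\le8q/(dB)\le16q/(d\sqrt T)$, which gives the claim. ∎

### B Proof of Results in Section 6

**Proof of Lemma 6.1.** We prove the following statement by induction on $\ell$.

> Suppose $2^\ell$ divides $a$, $a+2^\ell\le2^L$, and $p(\tau)\ge a$ throughout an $\ell$-window. Then $p(\tau)\ge a+2^\ell-1$ for some slot of that window.

The case $\ell=0$ is immediate. For an $(\ell+1)$-window, put $j=a+2^\ell$, so that $\nu(j)=\ell$. Consider the $\ell$-epoch in this window whose guess is $h_j$.

By induction, some slot in the first half of the epoch starts with $p\ge j-1$. Its height is at least $j$, because it acquires block $j$ if $p=j-1$. Every rounding strictly inside the epoch is to a multiple of some divisor of $2^\ell$, and $2^\ell$ divides $j$. Hence $p\ge j$ throughout the second half. Applying the induction hypothesis there, with $j$ in place of $a$, gives a slot with $p\ge a+2^{\ell+1}-1$.

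Taking $\ell=L$ and $a=0$ shows that the counter reaches $J$. It increases only in unit steps, so every block is acquired. ∎

**Proof of Lemma 6.2.** (a) The following invariant holds: whenever binary digit $\ell$ of $p$ is $1$, the gate with index $2^\ell\lfloor p/2^\ell\rfloor$ equals the current guess $c_\ell$.

An increment sets digit $\nu(p+1)$ only after this equality has been tested. It clears the lower digits and leaves the higher ones unchanged. A rounding clears an initial run of low digits. The guess $c_\ell$ changes only at the end of an $\ell$-epoch, when digit $\ell$ is cleared. This proves the invariant.

If $p>j$, let $\ell$ be the highest digit in which $p$ and $j$ differ. Digit $\ell$ of $p$ is $1$, and $2^\ell\lfloor p/2^\ell\rfloor=j^{(\ell)}$. The invariant gives (a).

(b) Let $p^j$ follow the same rules as $p$, except that it never acquires block $j+1$. It depends only on $h_1,\dots,h_j$ and never exceeds $j$. We claim that one of the following always holds:

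- $p=p^j$;
- $p>j$, and $p^j$ agrees with $j$ above the highest digit $\ell$ in which $p$ and $j$ differ.

The first alternative persists until $p$ moves from $j$ to $j+1$, at which point the second holds.

Suppose the second holds. Incrementing $p$ cannot decrease $\ell$. Incrementing $p^j$ keeps it at most $j$, and so preserves its digits above $\ell$. A rounding that clears only digits below $\ell$ preserves the alternative. Any other rounding makes the two counters equal. This proves the claim, and hence (b). ∎

**Proof of Lemma 6.3.** *Choice of vectors.* An *interval* is a set $\{x\}\times\{\tau,\dots,\tau'-1\}$ with $0\le\tau\le\tau'\le W$. Given the gates and an index $i$, call an interval *active* if one of its slots acquires block $i$. Associate with it the sum of $w_{x,\sigma}$ over its slots $\sigma$ that acquire block $i$.

Draw all $w_{x,\tau}$ independently and uniformly. The sums associated with at most $q+1$ disjoint active intervals are independent uniform vectors. They are linearly dependent with probability at most $2^{q+1-B}$. The number of choices of gates, index and intervals is at most
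$$k^J\,J\,\big(20q(W+1)^2\big)^{q+1}=2^{O(qL\log k)},$$
where we used $J\le2q$. For a suitable $B=O(qL\log k)$, a union bound gives vectors for which every such family of sums is linearly independent. Fix these vectors.

*The answers apart from registers.* Condition on all keys except $\kappa_i$. By Lemma 6.2(b), a queried slot starts with counter $p^{i-1}(\tau)$. Its height is less than $i$, so it neither holds nor reads anything beyond $h_i$. An idle action is the first bit of $h_1$. Apart from the register, each answer is therefore determined by $h_1,\dots,h_i$ and $\kappa_1,\dots,\kappa_{i-1}$.

*The registers.* The register changes only in the last transition of a slot, so a query sees its value at the start of the slot. For each prompt index, list the distinct queried slots as $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$. Knowing the observed registers is equivalent to knowing their increments over the disjoint intervals $[\tau_{a-1},\tau_a)$.

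Each interval starts with counter $p^{i-1}(\tau_{a-1})$. Until block $i$ is first acquired, the counter evolves according to $h_1,\dots,h_i$ alone. These gates therefore determine whether the interval is active.

- If it is inactive, its increment is determined by $h_1,\dots,h_i$ and $\kappa_1,\dots,\kappa_{i-1}$.
- If it is active, its increment is the inner product of $\kappa_i$ with its associated sum, plus a term that does not involve $\kappa_i$.

By linear independence, the increments of the active intervals are independent uniform bits. The conditional law of the answers thus depends only on $h_1,\dots,h_i$ and $\kappa_1,\dots,\kappa_{i-1}$, which proves (a).

In (b), the interval of the distinguished query is $[0,W)$. It is active by Lemma 6.1, and its increment enters no other answer. ∎

**Proof of Theorem 6.2.** Let $b=\lceil T^{1/L}\rceil$ and $n=2bm$, with the integer $m$ chosen below. Draw $n$ prompts.

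*Pieces and predictors.* A level-$j$ *piece* is a nonempty run of at most $b^j$ consecutive steps in one of the $n$ expert traces. Two queries reveal its initial and final states. A level-$j$ predictor takes an initial state and a length at most $b^j$, and predicts the final state.

For $j\ge1$, cut a piece into at most $b$ *children* of length $b^{j-1}$, the last possibly shorter. A level-$(j-1)$ predictor $g$ lifts to a level-$j$ predictor $g^\uparrow$ by composition along this cut. If $g$ is correct on all children of a piece, then $g^\uparrow$ is correct on the piece.

Take $c$ and $\psi$ from (F4). Let $\mathcal G_0$ consist of the maps $s\mapsto\Phi(s,\pi(s))$, where $\pi$ is the image under $\psi$ of a sequence of $c$ of the $nT$ labelled steps. Let $\mathcal G_j$ consist of majority votes of three lifted members of $\mathcal G_{j-1}$, with ties resolved in favor of the first. Then $|\mathcal G_j|\le(nT)^{c3^j}$.

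*The algorithm.* The procedure $\mathrm{Fit}_j(X)$ takes a set of at most $n$ level-$j$ pieces and queries their endpoints. It either aborts or returns a member of $\mathcal G_j$ that is correct on all of $X$. For $j=0$ it uses (F4), and for empty $X$ it returns any member built from steps already seen.

Otherwise it draws two independent samples $R_1,R_2$, each of $m$ uniform draws from $X$. Write $\mathrm{ch}$ for the set of children, and $E_a$ for the set of pieces in $X$ on which $g_a$ errs. The procedure computes
$$\begin{aligned}
g_1&=\mathrm{Fit}_{j-1}\big(\mathrm{ch}(R_1)\big)^\uparrow,\\
g_2&=\mathrm{Fit}_{j-1}\big(\mathrm{ch}(E_1\cup R_2)\big)^\uparrow,\\
g_3&=\mathrm{Fit}_{j-1}\big(\mathrm{ch}(E_1\cup E_2)\big)^\uparrow,
\end{aligned}$$
and returns their majority. The whole algorithm aborts as soon as $|E_1|>m$ or $|E_2|>m$.

Every recursive call receives at most $2bm=n$ pieces. The sets $E_1,E_2,E_3$ are pairwise disjoint, so the majority is correct on $X$. The learner runs $\mathrm{Fit}_L$ on the $n$ whole traces, and outputs an arbitrary predictor if it aborts.

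*Queries and rounds.* There are fewer than $3^{L+1}/2$ calls, and hence at most $3^{L+1}n$ queries. A call can submit its own queries together with the first round of its first recursive call. By induction, $\mathrm{Fit}_j$ uses at most $3^j$ rounds.

*Probability of aborting.* Condition on the prompts, which fixes every $\mathcal G_j$, and on the input $X$ of a call. A fixed predictor with more than $m$ errors on $X$ is correct on all of $R_a$ with probability at most $(1-m/n)^m\le e^{-n/(4b^2)}$. There are at most $3^L$ size checks. The algorithm therefore aborts with probability at most
$$3^L(nT)^{c3^L}e^{-n/(4b^2)}.\tag{3}$$

*Generalization.* The output is correct on all $n$ prompts and is determined by the labelled steps at a sequence of $c3^L$ positions. Fix such a sequence. If $n\ge2c3^L$, at least $n/2$ prompts are independent of the predictor it determines. By a union bound over sequences, the probability of returning a predictor with error above $\epsilon/3$ is at most
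$$(nT)^{c3^L}e^{-\epsilon n/6}.\tag{4}$$

Recall that $c=O(d\log n)$. Choose $m$ so that $n$ is a sufficiently large constant multiple of
$$3^Ld\,(b^2+1/\epsilon)\log^2(3^LdT/\epsilon).$$
Then $n\ge2c3^L$, and both (3) and (4) are at most $\epsilon/3$. The expected error is at most $\epsilon$, and $b\le2T^{1/L}$ gives the stated query bound. ∎

### C Proof of Results in Section 7

**Proof of Theorem 7.1.** The VC dimension is at most the Littlestone dimension, which is finite for finite classes. The four hypotheses are therefore exhaustive and mutually exclusive.

*Case 1.* Apply Lemma 4.3 to the outcome predictors of the policies in $\Pi$, with $\Gamma=|\Pi|$.

*Case 2.* The upper bound is that of Joshi et al. (2025), and we include the argument for our model. Let $D$ be the Littlestone dimension. Run $\pi\in\Pi$ on $2n$ prompts in succession. All its actions are determined by the at most $D$ times at which the predictor of (F5) errs. Lemma 4.3 applies with $\Gamma=(2nT+1)^D$, so $O(\log T)$ outcomes suffice.

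For the lower bound, let $m$ be the largest power of two not exceeding $T$. We construct observations $z_t$, labels $y_t$ and policies $\pi_t$, for $t\le m$, such that
$$\pi_h(z_t)=y_t\quad(t<h),\qquad\pi_h(z_h)\ne y_h.$$
Start with the infinite class $\Pi$. Choose $z_t$ on which the current class is not unanimous, and a label $y_t$ used by infinitely many of its members. Choose $\pi_t$ among the other members, and retain the members that use $y_t$.

Identify $\{1,\dots,m\}$ with $\mathbb F_2^{\log_2m}$, and let the prompt $x$ be uniform in this space. The system shows $z_1,z_2,\dots$ until the action first differs from the listed label, say at index $h$. It stores $\langle x,h\rangle$, sets a flag, forgets $h$, and shows $z_1$ from then on while ignoring the actions.

Given the prompt and the time, an answer has at most eight possible values. After fixing its randomness and prompts, a learner therefore has at most $8^q$ possible outputs. The outcomes of two different experts $\pi_h$ differ on half the prompts, so each output has error below $1/4$ for at most one $h$. If $8^q\le m/2$, the error averaged over $h$ is at least $1/8>1/10$. Hence $q_\Pi(T)=\Omega(\log T)$.

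*Case 3.* For fixed $r$ and $L=\lceil\log_2(r+1)\rceil$, Theorem 6.1 gives
$$q_\Pi(T,r)=\Omega\big((T/\log T)^{1/(L+1)}\big).$$
Theorem 5.1 gives the upper bound $O(\sqrt{T\log T})$ for every $r$. For $r\ge3$, Theorem 6.2 gives $\tilde O(T^{2/\lfloor\log_3r\rfloor})$. These bounds prove the first two assertions.

For unlimited interaction, apply Theorem 6.1 with $q=r=2^L-1$. Condition (2) becomes $\log_2T\ge L^2+O(L\log L)$, which allows $L=(1-o(1))\sqrt{\log_2T}$. For the upper bound, apply Theorem 6.2 with $L=\lceil\sqrt{\log_2T}\rceil$, and use $\log_29+2<6$.

*Case 4.* Given $q\ge1$, let the prompt be uniform on a shattered set of $2q$ observations, and draw their labels uniformly. The system always shows the prompt and stores the action. Each query reveals one label, so the expected error is at least $1/4$. ∎
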